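# A Short Proof of the Explicit Solution to the GCV Minimization Problem in Generalized Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara (2013, 2018) found closed forms for the ridge parameters that minimize the generalized cross-validation (GCV) criterion in generalized ridge regression, with infinite values allowed. We derive them from a single application of the Cauchy–Schwarz inequality, without differentiation or induction. The argument gives the minimum value and all minimizers, both when the least squares residual is nonzero and when the model is saturated and no principal component score of the response vanishes. The remaining data are degenerate and are settled directly. They include an exact fit by an unsaturated model, for which the original statement needs a correction.

**Key words:** Cauchy–Schwarz inequality, Explicit optimal solution, Generalized cross-validation criterion, Generalized ridge regression, Water-filling.

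**MSC 2020 subject classification:** Primary 62J07.

## 1. Introduction

Consider the linear regression model

$$\boldsymbol y=\mu\boldsymbol 1_n+\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon. \tag{1.1}$$

Here $\boldsymbol y$ contains $n$ responses, $\boldsymbol 1_n$ is the vector of ones, and $\boldsymbol X$ is a fixed $n\times k$ matrix with $\boldsymbol X'\boldsymbol 1_n=\boldsymbol 0_k$ and rank $m$, where $1\le m\le n-1$. The parameters $\mu$ and $\boldsymbol\beta$ are unknown, and the errors are independent with mean $0$ and variance $\sigma^2>0$. We allow $k\ge n$, and we call the model saturated when $m=n-1$.

The generalized ridge regression (GRR) of Hoerl and Kennard (1970) gives each principal direction of $\boldsymbol X$ its own ridge parameter. These parameters can be selected by the generalized cross-validation (GCV) criterion (Craven & Wahba, 1979; Golub *et al.*, 1979). Unlike the $C_p$ criterion (Mallows, 1973), GCV is a ratio that couples all the parameters. Yanagihara (2013, 2018) nevertheless minimized it in closed form. His proof derives first-order conditions, solves the resulting fixed-point equation on each of $m+1$ intervals, and uses a separate inductive argument to decide which solutions are admissible. Ohishi *et al.* (2020) treated a wider class of criteria by reducing the problem to the minimization of a piecewise-defined function of one variable, and Ohishi (2021) extended their algorithm to multivariate responses.

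In this paper, we instead bound the criterion from below by a constant and read off the cases of equality. The idea is to spend part of the residual sum of squares on raising the small squared principal component scores to a common level. After this step the Cauchy–Schwarz inequality is sharp at a feasible point.

The ingredients are classical. Raising values to a common level is known as water-filling (see, e.g., Boyd & Vandenberghe, 2004, chap. 5), and our use of the Cauchy–Schwarz inequality is the one that proves the optimality of inverse-variance weights. The solution itself and the parametrization in Lemma 2 are those of Yanagihara (2013). Our contribution is the proof of optimality. All detailed comparisons below, including one correction, refer to the 2013 version of his paper.

Section 2 fixes the notation and states two elementary lemmas. Section 3 states the theorem, draws some consequences, and compares the two proofs. Everything is proved in the Appendix, where the central step is the display (C.1).

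## 2. Preliminaries

Write the singular value decomposition of $\boldsymbol X$ as

$$\boldsymbol X=\boldsymbol P_1\boldsymbol D^{1/2}\boldsymbol Q_1',\qquad \boldsymbol P_1'\boldsymbol P_1=\boldsymbol Q_1'\boldsymbol Q_1=\boldsymbol I_m,\qquad \boldsymbol D=\mathrm{diag}(d_1,\dots,d_m),\quad d_j>0,$$

and complete $\boldsymbol Q_1$ to a $k\times k$ orthogonal matrix $\boldsymbol Q=(\boldsymbol Q_1,\boldsymbol Q_2)$. For nonnegative ridge parameters $\boldsymbol\theta=(\theta_1,\dots,\theta_k)'$, put $\boldsymbol M_{\boldsymbol\theta}=\boldsymbol X'\boldsymbol X+\boldsymbol Q\,\mathrm{diag}(\boldsymbol\theta)\boldsymbol Q'$. The GRR estimator, its hat matrix and the GCV criterion are

$$\hat{\boldsymbol\beta}_{\boldsymbol\theta}=\boldsymbol M_{\boldsymbol\theta}^{+}\boldsymbol X'\boldsymbol y,\qquad \boldsymbol H_{\boldsymbol\theta}=\boldsymbol J_n+\boldsymbol X\boldsymbol M_{\boldsymbol\theta}^{+}\boldsymbol X',\qquad \mathrm{GCV}(\boldsymbol\theta)=\frac{n\|\boldsymbol y-\boldsymbol H_{\boldsymbol\theta}\boldsymbol y\|^2}{\{n-\mathrm{tr}(\boldsymbol H_{\boldsymbol\theta})\}^2},$$

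where $\boldsymbol J_n=\boldsymbol 1_n\boldsymbol 1_n'/n$ and $^+$ denotes the Moore–Penrose inverse.

The principal component scores of the response, the least squares residual, its sum of squares and its degrees of freedom are

$$\boldsymbol z=(z_1,\dots,z_m)'=\boldsymbol P_1'\boldsymbol y,\quad \boldsymbol e=(\boldsymbol I_n-\boldsymbol J_n-\boldsymbol P_1\boldsymbol P_1')\boldsymbol y,\quad S=\|\boldsymbol e\|^2,\quad b=n-m-1.$$

Since $\boldsymbol P_1'\boldsymbol 1_n=\boldsymbol 0_m$, the matrix defining $\boldsymbol e$ is an orthogonal projection of rank $b$. Hence $b=0$ implies $S=0$.

Let $t_1\le\dots\le t_m$ be $z_1^2,\dots,z_m^2$ in increasing order, with ties allowed, and define

$$s_\alpha^2=\frac{S+\sum_{j=1}^{\alpha}t_j}{b+\alpha}\qquad(\alpha=0,1,\dots,m),$$

with $s_0^2=0$ when $b=0$. Thus $s_0^2\ne0$ means that $S>0$ and $b>0$. The intervals

$$R_0=(0,t_1],\qquad R_\alpha=(t_\alpha,t_{\alpha+1}]\quad(1\le\alpha\le m-1),\qquad R_m=(t_m,\infty),$$

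some of which may be empty, partition $(0,\infty)$.

The common level $h$ mentioned in Section 1 is a solution of

$$bh+\sum_{j=1}^m\max\{h-z_j^2,\,0\}=S. \tag{2.1}$$

The first lemma solves this equation (see Appendix A).

**Lemma 1.** *If $s_0^2\neq0$, then exactly one $a_*\in\{0,\dots,m\}$ satisfies $s_{a_*}^2\in R_{a_*}$, and $h=s_{a_*}^2$ is the unique positive solution of (2.1).*

Next, put $\boldsymbol\theta_1=(\theta_1,\dots,\theta_m)'$ and

$$\delta_j=\frac{\theta_j}{d_j+\theta_j},\qquad \boldsymbol\Delta=\mathrm{diag}(\delta_1,\dots,\delta_m).$$

The second lemma is the usual canonical form of GRR (see Appendix B).

**Lemma 2.** *We have $\hat{\boldsymbol\beta}_{\boldsymbol\theta}=\boldsymbol Q_1\boldsymbol D^{-1/2}(\boldsymbol I_m-\boldsymbol\Delta)\boldsymbol z$ and, whenever the denominator is nonzero,*

$$\mathrm{GCV}(\boldsymbol\theta)=g(\boldsymbol\theta_1)=n\,\frac{S+\sum_{j=1}^m z_j^2\delta_j^2}{\bigl(b+\sum_{j=1}^m\delta_j\bigr)^2}. \tag{2.2}$$

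*For nonrandom $\boldsymbol\theta$, the covariance matrix of $\hat{\boldsymbol\beta}_{\boldsymbol\theta}$ is*

$$\boldsymbol\Sigma(\boldsymbol\theta_1)=\sigma^2\boldsymbol Q_1\boldsymbol D^{-1}(\boldsymbol I_m-\boldsymbol\Delta)^2\boldsymbol Q_1'. \tag{2.3}$$

In particular, $\theta_{m+1},\dots,\theta_k$ play no role. Following Yanagihara (2013), we admit $\theta_j=\infty$, which means $\delta_j=1$, and we exclude the origin. We therefore minimize $g$ over

$$\mathcal T=[0,\infty]^m\setminus\{\boldsymbol 0_m\},$$

which corresponds one-to-one to $(\delta_1,\dots,\delta_m)'\in[0,1]^m\setminus\{\boldsymbol 0_m\}$. As in that paper, ties between minimizers are broken by the matrix (2.3), with "smallest" referring to the positive semidefinite order.

## 3. Main Results

### 3.1. Minimizers of the GCV Criterion

For $h>0$, let $\hat{\boldsymbol\theta}(h)\in\mathcal T$ have the elements

$$\hat\theta_j(h)=\begin{cases}\infty&(z_j^2\le h),\\ d_j/(z_j^2/h-1)&(z_j^2>h),\end{cases}\qquad\text{that is,}\qquad \delta_j=\frac{h}{\max\{h,z_j^2\}}. \tag{3.1}$$

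The shrinkage factors $1-\delta_j$ are those of the nonnegative garrote (Breiman, 1995) in an orthogonal design. Parts (1) and (2) of the next theorem are Theorem 1 of Yanagihara (2013), and part (3) covers all other data (see Appendix C).

**Theorem 1.** *The minimizers of $g$ on $\mathcal T$ are as follows.*

(1) *If $s_0^2\ne0$, the unique minimizer is $\hat{\boldsymbol\theta}(s_{a_*}^2)$, with $a_*$ as in Lemma 1.*

(2) *If $m=n-1$, so that $s_0^2=0$, and if $t_1>0$, the minimizers are exactly the vectors $\hat{\boldsymbol\theta}(h)$ with $h\in(0,t_1]$. Among them, $\hat{\boldsymbol\theta}(t_1)$ has the smallest $\boldsymbol\Sigma$.*

(3) *If $s_0^2=0$, and $m<n-1$ or $t_1=0$, then $\inf g=0$. The minimizers are exactly the points of $\mathcal T$ with $\theta_j=0$ whenever $z_j\neq0$. If $t_1>0$, there are none. If $t_1=0$, the one with the smallest $\boldsymbol\Sigma$ has $\theta_j=\infty$ whenever $z_j=0$.*

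*With $h=s_{a_*}^2$ in case (1) and any $h\in(0,t_1]$ in case (2), the minimum value is*

$$\min_{\mathcal T}g=n\left(\frac bh+\sum_{j=1}^m\frac1{\max\{h,z_j^2\}}\right)^{-1}. \tag{3.2}$$

Yanagihara (2013) states part (2) under the sole condition $s_0^2=0$, evidently with the saturated model in mind. Part (3) shows that our formulation loses nothing that is true.

- If $t_1=0$, the interval $(0,t_1]$ is empty. His final choice, read as $\theta_j=\infty$ for $z_j^2=t_1$ and $\theta_j=d_jt_1/(z_j^2-t_1)$ otherwise, is the point singled out in part (3).
- If $t_1>0$ and $m<n-1$, the conclusion of part (2) is false. For example, $\boldsymbol y=\boldsymbol X=(1,-1,0)'$ gives $s_0^2=0$ and $g=6\delta_1^2/(1+\delta_1)^2$, which has no minimum on $0<\delta_1\le 1$.

When the errors have a density, case (3) has probability zero, because it confines $\boldsymbol y$ to a finite union of proper subspaces.

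### 3.2. Relationship with the Generalized $C_p$ Criterion

For $\lambda>0$, the generalized $C_p$ criterion is

$$GC_p(\boldsymbol\theta|\lambda)=\|\boldsymbol y-\boldsymbol H_{\boldsymbol\theta}\boldsymbol y\|^2+2\lambda\{\mathrm{tr}(\boldsymbol H_{\boldsymbol\theta})-1\}=S+2\lambda m+\sum_{j=1}^m(z_j^2\delta_j^2-2\lambda\delta_j).$$

Minimizing each summand over $[0,1]$ gives the known solution $\hat{\boldsymbol\theta}(\lambda)$ (Nagai *et al.*, 2012; Yanagihara, 2013). Mallows' criterion is the case $\lambda=s_0^2$. Equation (2.1) also yields a formula for the GCV threshold that makes the two criteria easy to compare (see Appendix D).

**Theorem 2.** *If $s_0^2\ne0$, then*

$$s_{a_*}^2=\min\{s_0^2,s_1^2,\dots,s_m^2\}.$$

*Moreover, $\hat\theta_j(s_{a_*}^2)\le\hat\theta_j(s_0^2)\le\hat\theta_j(\lambda)$ for all $j$ and all $\lambda\ge s_0^2$, and $s_{a_*}^2$ minimizes $g(\hat{\boldsymbol\theta}(\lambda))$ over $\lambda>0$.*

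The second sentence recovers Theorems 2 and 3 of Yanagihara (2013).

### 3.3. Relationship with the Earlier Proof

Both proofs start from the canonical form (2.2). Equation (2.1) is equivalent to the fixed-point equation in Appendix D of Yanagihara (2013), but the two proofs use it differently.

In the earlier proof, the equation is a necessary condition. One needs a minimizer to exist, differentiates the ratio, accounts for the boundary of the cube, and substitutes the result back interval by interval. The existence and uniqueness of $a_*$ then take three chains of implications and an argument by contradiction (his Appendix A). A reduction to one variable likewise has two stages: one must show that the curve (3.1) contains a minimizer, and then minimize along the curve.

Here (2.1) is simply substituted for $S$ in the numerator of (2.2). The resulting inequality (C.1) holds on the whole cube. It gives existence, global optimality, the set of minimizers and the value (3.2) together, for cases (1) and (2) alike. The existence and uniqueness of $a_*$ amount to the monotonicity of the left side of (2.1).

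## Appendix

### A. Proof of Lemma 1

Let $\varphi(h)$ be the left side of (2.1). Since $b>0$, it increases strictly and continuously from $\varphi(0)=0$ to $\infty$. Since $S>0$, equation (2.1) has exactly one positive root. For $h\in R_\alpha$,

$$\varphi(h)-S=bh+\sum_{j=1}^{\alpha}(h-t_j)-S=(b+\alpha)(h-s_\alpha^2).$$

Thus $s_\alpha^2\in R_\alpha$ if and only if the root lies in $R_\alpha$, and the root then equals $s_\alpha^2$. Exactly one $R_\alpha$ contains the root. ∎

### B. Proof of Lemma 2

For $j\le m$, the $j$th column of $\boldsymbol Q_1$ is an eigenvector of the symmetric matrix $\boldsymbol M_{\boldsymbol\theta}$ with eigenvalue $d_j+\theta_j=d_j/(1-\delta_j)>0$. Hence

$$\boldsymbol M_{\boldsymbol\theta}^+\boldsymbol X'=\boldsymbol Q_1\boldsymbol D^{-1/2}(\boldsymbol I_m-\boldsymbol\Delta)\boldsymbol P_1',\qquad \boldsymbol H_{\boldsymbol\theta}=\boldsymbol J_n+\boldsymbol P_1(\boldsymbol I_m-\boldsymbol\Delta)\boldsymbol P_1'.$$

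The first identity gives $\hat{\boldsymbol\beta}_{\boldsymbol\theta}$, and (2.3) follows because $\mathrm{Cov}[\boldsymbol z]=\sigma^2\boldsymbol I_m$. The second gives

$$n-\mathrm{tr}(\boldsymbol H_{\boldsymbol\theta})=b+\sum_{j=1}^m\delta_j,\qquad \boldsymbol y-\boldsymbol H_{\boldsymbol\theta}\boldsymbol y=\boldsymbol e+\boldsymbol P_1\boldsymbol\Delta\boldsymbol z.$$

Since $\boldsymbol P_1'\boldsymbol e=\boldsymbol 0_m$, we obtain (2.2). ∎

### C. Proof of Theorem 1

Suppose that $h>0$ solves (2.1), and put $w_j=\max\{h,z_j^2\}$. Then $S=bh+\sum_j(w_j-z_j^2)$, so for all $\delta_1,\dots,\delta_m\in[0,1]$,

$$\begin{aligned}S+\sum_j z_j^2\delta_j^2&=bh+\sum_j w_j\delta_j^2+\sum_j(w_j-z_j^2)(1-\delta_j^2)\\ &\ge bh+\sum_j w_j\delta_j^2\ \ge\ \frac{\bigl(b+\sum_j\delta_j\bigr)^2}{b/h+\sum_j1/w_j}.\end{aligned}\tag{C.1}$$

The last step is the Cauchy–Schwarz inequality for the vectors

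$$\bigl(\sqrt{bh},\ \delta_1\sqrt{w_1},\dots,\delta_m\sqrt{w_m}\bigr)\quad\text{and}\quad\bigl(\sqrt{b/h},\ 1/\sqrt{w_1},\dots,1/\sqrt{w_m}\bigr).$$

It is an equality if and only if, for some real $c$,

$$\delta_j=c/w_j\quad(j=1,\dots,m)\qquad\text{and}\qquad bc=bh. \tag{C.2}$$

The point $\hat{\boldsymbol\theta}(h)$ has $\delta_j=h/w_j$, so it satisfies (C.2). It also gives equality in the first inequality of (C.1), because $w_j\ne z_j^2$ implies $w_j=h$ and hence $\delta_j=1$. By (2.2), therefore, $\hat{\boldsymbol\theta}(h)$ is a minimizer, the minimum is (3.2), and every minimizer satisfies (C.2).

(1) By Lemma 1, we may take $h=s_{a_*}^2$. Since $b>0$, condition (C.2) forces $c=h$, so there is no other minimizer.

(2) Here $b=S=0$, so every $h\in(0,t_1]$ solves (2.1), with $w_j=z_j^2$, and yields a minimizer. Conversely, every minimizer has $\delta_j=c/z_j^2$ by (C.2), and membership in $\mathcal T$ forces $0<c\le t_1$. The matrix (2.3) decreases as each $\delta_j$ increases in $[0,1]$, so it is smallest at $c=t_1$.

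(3) Here $S=0$, so by (2.2) the nonnegative function $g$ vanishes exactly when $z_j\delta_j=0$ for all $j$. Such points exist in $\mathcal T$ if and only if $t_1=0$. In that case (2.3) is smallest when $\delta_j=1$ for all $j$ with $z_j=0$. If $t_1>0$, then $b>0$ by assumption, and $g\to0$ as all $\delta_j\to0$. The infimum is then $0$ and is not attained. ∎

### D. Proof of Theorem 2

Put $h=s_{a_*}^2$. For every $\alpha$, equation (2.1) gives $S\ge bh+\sum_{j=1}^{\alpha}(h-t_j)$, that is, $h\le s_\alpha^2$. This proves the formula for $s_{a_*}^2$. The inequalities follow because $\hat\theta_j(\lambda)$ is nondecreasing in $\lambda$. The last assertion holds because $\hat{\boldsymbol\theta}(s_{a_*}^2)$ minimizes $g$ on all of $\mathcal T$. ∎
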